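\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Tight Hardness of Cluster Explanation in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polyhedral description explains a clustering by giving each cluster a polyhedron that should contain its own points and no others. Lawless and G\"unl\"uk showed that it is NP-hard to find the least complex, or the sparsest, such description within a budget of errors. We show that even a very poor description is hard to find, and that this happens in fixed dimension. For all $\epsilon,\delta>0$ there is a dimension $m$ in which it is NP-hard to distinguish two cases. In the first, one condition of the form ``feature $=$ value'' per cluster explains a $1-\epsilon$ fraction of the points. In the second, no choice of convex sets, of any complexity, explains more than a $\delta$ fraction. We also give a linear programming algorithm showing that our dependence on the dimension is optimal. When single-feature rules explain a $1-\epsilon$ fraction of the data, the best accuracy that can be guaranteed in polynomial time is $m^{-\Theta(\epsilon/\log(1/\epsilon))}$ for large $m$, and the best factor on the number of errors is $\Theta(\log m/\log\log m)$, unless $\mathrm{P}=\mathrm{NP}$.
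\end{abstract}

\section{Introduction}

An analyst who is handed a clustering of customers or patients usually needs to know what sets each group apart. Lawless and G\"unl\"uk \cite{LG} proposed to answer this question with one polyhedron per cluster. A data point counts as explained when it lies in the polyhedron of its own cluster and in no other. Subject to a budget on unexplained points, their Polyhedral Description Problem (PDP) minimizes either the total size of the inequalities (LC-PDP) or the number of features that appear in them (Sp-PDP). They proved that both variants are NP-hard \cite[Theorem 2.1]{LG}.

That theorem leaves a practitioner several ways out. It concerns exact optimization, so a somewhat longer description might be easy to find. It treats the budget as rigid, so a few extra errors might remove the difficulty. Its proof also uses a number of features that grows with the instance, so data with few features might be tractable.

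In this paper we show that the problem stays hard when all three concessions are made together. Suppose that each cluster can be described by the value of a single feature, and that these rules explain $99\%$ of the points. In a suitable constant dimension it is then NP-hard to explain even $1\%$ of the points, although the algorithm may use every feature and any number of half-spaces with arbitrary coefficients. We also determine how large the dimension has to be, up to a constant in the exponent.

\subsection{Related Work}

Earlier lower bounds come from two areas, cluster description and computational learning theory. In the first, the closest result is the theorem of \cite{LG} just mentioned. For descriptions by disjoint sets of tags, Sambaturu et al.\ \cite{Sambaturu} observe that no approximation is possible when coverage requirements must be met exactly, and they give bicriteria algorithms that relax these requirements. Our result rules out such a remedy for the PDP with constants independent of the dimension. Bandyapadhyay et al.\ \cite{Bandy} study how many points must be deleted before a threshold tree explains a clustering, and they transfer the hardness of Hitting Set to that problem. For distinct points on a line, minimizing the errors of a polyhedral description is the convex recoloring problem for strings. Moran and Snir showed that this is NP-hard \cite{MS1} and can be approximated within a factor of two \cite{MS2}. Thus exact hardness in fixed dimension follows from known work. What is new here is the size of the gap and the classes of descriptions on its two sides.

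Learning theory has gaps of a similar shape. Feldman et al.\ \cite{FGRW} show that it is NP-hard to beat accuracy $1/2$ by a constant with one half-space, even when a conjunction is almost perfect. Khot and Saket \cite{KS} prove the analogous statement for functions of constantly many half-spaces when an intersection of two half-spaces is perfect, assuming $\mathrm{NP}\ne\mathrm{RP}$. In both results the dimension grows and the size of the output is restricted. Our dimension is fixed, and the output may be the convex hull of any subset of each cluster. In return we need many clusters. To our knowledge, no gap of this kind was known against arbitrary convex sets.

Our proof borrows several ideas. We start from Label Cover \cite{ALMSS,AS,Raz}. We query many neighbors of one vertex and use the fact that no two of them agree, as in \cite{Feige,FGRW}. Our main geometric lemma rests on a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. The algorithm uses randomized rounding with conditional expectations \cite{Raghavan}.

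\subsection{Main Contributions}
The paper establishes the following results.
\begin{itemize}
\item We prove that, in fixed dimension, it is NP-hard to distinguish accuracy $1-\epsilon$ with one feature per cluster from accuracy $\delta$ with arbitrary convex sets (Theorem \ref{thm:main}). This strengthens the hardness of both variants of the PDP, for every setting of their parameters.
\item We deduce essentially optimal inapproximability for both objectives, even when the error budget is relaxed from $\epsilon n$ to $(1-\epsilon)n$ (Corollary \ref{cor:ratio}). The gap also survives when several polyhedra per cluster are allowed (Corollary \ref{cor:union}).
\item We give a polynomial-time algorithm that matches the trade-off in Theorem \ref{thm:main} between $\epsilon$, $\delta$ and the dimension (Theorem \ref{thm:alg}).
\end{itemize}

Section \ref{sec:form} defines the problem and states the hardness results. Section \ref{sec:alg} gives the algorithm. The proofs are collected in the Appendix.

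\section{Problem Formulation}\label{sec:form}

An instance is a set $\mathcal X$ of $n$ points with $m$ rational features, partitioned into clusters $C_1,\dots,C_K$. We write $k_x$ for the cluster of $x$, and $[t]$ for $\{1,\dots,t\}$.

\begin{definition}[Descriptions]
A \emph{description} is a list of sets $P_1,\dots,P_K\subseteq\R^m$. It \emph{explains} $x\in\mathcal X$ if $x\in P_{k_x}$ and $x\notin P_k$ for all $k\neq k_x$. The other points are its \emph{errors}, and its \emph{accuracy} is the fraction of points that it explains. A description is \emph{convex} if every $P_k$ is convex. It is \emph{single-feature} if every $P_k$ has the form $\{x: x_{d_k}\in I_k\}$ for a feature $d_k$ and a closed, possibly empty, interval $I_k$.
\end{definition}

In the PDP of \cite{LG}, at most $\alpha$ errors are allowed, and each $P_k$ is an intersection of half-spaces $w^Tx\le b$ with $w\in\Z^m$, $\|w\|_\infty\le W$ and $\|w\|_0\le\beta$. The LC-PDP minimizes the \emph{complexity}, which is the sum of $\|w\|_0+1$ over all half-spaces used. The Sp-PDP minimizes the \emph{sparsity}, which is the number of features used. A single-feature description is admissible already for $W=\beta=1$ and has complexity at most $4K$. At the other extreme, a solution is convex whatever $W$ and $\beta$ are. The following theorem therefore applies to every version of the problem.

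\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1/4]$, $\delta\in(0,1/2]$ and an integer
\[
m\ \ge\ (1/\delta)^{(C/\epsilon)\ln(1/\epsilon)} .
\]
Given $n$ distinct points of $\Z^m$ with polynomially bounded coordinates, partitioned into clusters of equal size, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[] \textup{\textbf{Yes:}} Some description of the form $P_k=\{x: x_{d_k}=t_k\}$ has accuracy at least $1-\epsilon$.
\item[] \textup{\textbf{No:}} Every convex description has accuracy at most $\delta$.
\end{itemize}
\end{theorem}

The reduction is deterministic. Taking $\alpha=\lfloor\epsilon n\rfloor$, with complexity bound $4K$ or sparsity bound $m$, recovers the NP-hardness of both variants.

The instances in \cite{LG} have no error budget and only one cluster to be explained. Ours have a positive budget and many clusters, and a statement like Theorem \ref{thm:main} needs both. If an error-free convex description exists, then the convex hulls of the clusters form one, and this can be tested by linear programming. If $K$ is fixed, the best single-feature description can be found by enumeration. The two half-spaces per cluster in the Yes case cannot be reduced to one either. Axis-parallel half-spaces with the same direction are nested, so at most $2m$ clusters would have an explained point, and enumeration would again suffice.

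\subsection{Consequences for Complexity and Sparsity}

Theorem \ref{thm:main} says that it is hard to come anywhere near feasibility. When the dimension may grow, the difficulty can be moved into the objective, on instances where feasibility is obvious.

\begin{corollary}\label{cor:ratio}
Fix $\epsilon\in(0,1/4]$ and $\eta>0$. There is a constant $c>0$ such that, for all $W,\beta\ge1$, it is NP-hard to approximate the LC-PDP within $n^{1-\eta}$ and the Sp-PDP within $cm$. This holds on instances with $\alpha=\lfloor\epsilon n\rfloor$ that have an error-free axis-parallel description, even if the algorithm may make $(1-\epsilon)n$ errors.
\end{corollary}

On such instances the ratios $O(n)$ and $m$ are trivial to achieve, by using one axis-parallel half-space to exclude each point from each cluster other than its own. Both bounds are therefore essentially optimal.

Lawless and G\"unl\"uk suggest, as future work, letting each cluster use several polyhedra under a budget on their total number. A constant number per cluster on average does not help.

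\begin{corollary}\label{cor:union}
Fix $s\ge1$, and replace $1/\delta$ by $4s/\delta^2$ in the bound on $m$. Then the No case of Theorem \ref{thm:main} extends to descriptions in which each $P_k$ is a union of convex sets, with at most $sK$ convex sets in total.
\end{corollary}

\subsection{Outline of the Reduction}

The features are divided into $T$ blocks, each with one feature per label of a Label Cover instance. A cluster corresponds to a block and a vertex, and choosing a feature for the cluster amounts to labeling the vertex. In the block of its own cluster, a data point differs from a fixed anchor by a sparse random vector. Any one feature of that block therefore captures most of the cluster. In each other block, the point is placed so that it \emph{probes} one other cluster. If the labels are consistent, all the probes of a point succeed outside a single rare event.

The work lies in controlling arbitrary convex sets. First, we repeat the construction over a large grid of offsets. The boundary of a convex set crosses few grid cells, so in most cells the set assigned to a cluster acts as if it depended only on that cluster's block. Second, we show that a convex set containing a noticeable part of its cluster also contains, with noticeable probability, a random midpoint together with a step from it in all but a few coordinate directions. The exceptional directions form a short list of labels, and the probes are small perturbations of such midpoints. In the No case the lists of different clusters disagree. The probes then fail independently, and almost every point is either missed by its own set or caught by another.

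\section{A Matching Algorithm}\label{sec:alg}

We now show that the dimension in Theorem \ref{thm:main} cannot be substantially lowered. Let $\mathcal S_k$ consist of the empty set and all slabs $\{x: a\le x_d\le b\}$, where $a\le b$ are values of feature $d$ on $C_k$. The variable $z_{kh}$ indicates that cluster $k$ uses $h\in\mathcal S_k$, and $\xi_x$ indicates that $x$ is an error. Writing $p_k(x)=\sum_{h\in\mathcal S_k:\,x\in h}z_{kh}$, we solve the linear program
\begin{align}
\textbf{min}\quad & \sum_{x\in\mathcal X}\xi_x \nonumber\\
\textbf{s.t.}\quad & p_{k_x}(x)\ge 1-\xi_x && \forall x\in\mathcal X \label{c:own}\\
& p_k(x)\le \xi_x && \forall x\in\mathcal X,\ k\ne k_x \label{c:other}\\
& \sum_{k\ne k_x}p_k(x)\le m\,\xi_x && \forall x\in\mathcal X \label{c:load}\\
& \sum_{h\in\mathcal S_k}z_{kh}=1 && \forall k\in[K] \nonumber\\
& z\ge0,\quad 0\le\xi\le1. \nonumber
\end{align}
Constraints \eqref{c:own} and \eqref{c:other} account for the two kinds of error. Constraint \eqref{c:load} is valid because intervals on the same feature can be taken to be disjoint. To round a solution, each cluster draws $s$ sets according to $z$ and intersects them. This multiplies the loss of its own points by at most $s$, while the chance of containing a given point of another cluster falls exponentially in $s$.

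\begin{theorem}\label{thm:alg}
Suppose that an instance has a single-feature description with accuracy at least $1-\epsilon$. Each of the following can be computed in deterministic polynomial time, with $m$ part of the input.
\begin{itemize}
\item[(a)] For any $s\in[n]$, a description with at most $2s$ axis-parallel half-spaces per cluster and at most $(s+m^{1/s})\epsilon n$ errors. For larger $s$ the same holds in time polynomial in $s$ and the input size.
\item[(b)] For given $\epsilon\in(0,1/4]$, an axis-parallel description with accuracy at least $\frac1{16}\,m^{-8\epsilon/\ln(1/\epsilon)}$.
\end{itemize}
\end{theorem}

Both parts are tight. For large $m$, part (a) with $s=\lceil2\ln m/\ln\ln m\rceil$ increases the number of errors by a factor $O(\log m/\log\log m)$. Theorem \ref{thm:main} applies with $\delta=1/2$ and $\epsilon=O(\log\log m/\log m)$, so improving this factor by more than a constant is NP-hard. Likewise, Theorem \ref{thm:main} shows that it is NP-hard to exceed accuracy $m^{-\epsilon/(C\ln(1/\epsilon))}$ whenever this number is at most $1/2$, which matches part (b) up to the constant in the exponent. In this sense an efficient algorithm gains nothing by using arbitrary convex sets in place of boxes.

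\section{Conclusion}

We showed that a clustering can have a nearly perfect description by single features while a convex description with even a small constant accuracy is NP-hard to find. Under the single-feature promise, the error rate at which this starts to happen is $\Theta(\log\log m/\log m)$.

Our lower bounds apply to every version of the PDP, but the matching algorithm uses the single-feature promise. We do not know the best factor on the number of errors when the promised description consists of general boxes. It would also be interesting to learn whether the lower bound $\Omega(\log m/\log\log m)$ persists when $m$ grows polynomially with $n$.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

A Label Cover instance consists of a biregular bipartite graph with sides $V$ and $U$, and a map $\pi_{vu}:[q]\to[q]$ for each edge $vu$. A labeling $\lambda:V\cup U\to[q]$ satisfies the edge $vu$ if $\pi_{vu}(\lambda(v))=\lambda(u)$. The following is the only result that our proofs take from the literature.

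\begin{theorem}[\cite{ALMSS,AS,Raz}; see \cite{Feige} for regularity]\label{thm:lc}
There is an absolute constant $C_0$ such that for every $\gamma\in(0,1/2]$ there is an integer $q$ with $2\le q\le\gamma^{-C_0}$ for which the following is NP-hard: distinguish Label Cover instances in which some labeling satisfies every edge from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.
\end{theorem}

The first lemma is a standard fact about convex sets and grids.

\begin{lemma}\label{lem:cells}
Divide an axis-parallel box in $\R^d$ into $\Lambda^d$ closed cells by cutting each side into $\Lambda$ equal parts. For any convex set $F$, the fraction of cells that meet both $F$ and its complement is at most $d2^d/\Lambda$.
\end{lemma}
\begin{proof}
Index the cells by $o\in[\Lambda]^d$. For each $s\in\{\pm1\}^d$, the lines in direction $s$ partition $[\Lambda]^d$ into at most $d\Lambda^{d-1}$ chains $o,o+s,o+2s,\dots$. In every chain, mark the last cell that meets $F$, if there is one. At most $d2^d\Lambda^{d-1}$ cells are marked.

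Let $x$ lie in an unmarked cell that meets $F$. For each $s$, a later cell of the chain contains a point $f^s\in F$, and $s_j(f^s_j-x_j)\ge0$ for all $j$. For any $w\in\R^d$, choosing $s$ to agree with the signs of $w$ gives $w^T(f^s-x)\ge0$. So no hyperplane strictly separates $x$ from the finitely many points $f^s$, and $x$ lies in their convex hull. Hence the whole cell is contained in $F$.
\end{proof}

The second lemma is a special case of reverse hypercontractivity \cite{MOS}. We include a short proof.

\begin{lemma}\label{lem:rev}
Let $X$ be drawn from a product distribution $\mu$ with finite support. Obtain $Y$ from $X$ by resampling each coordinate independently with probability $1/2$. Then $\Pr[X\in A,\ Y\in B]\ge\mu(A)^4\mu(B)^4$ for all sets $A$ and $B$.
\end{lemma}
\begin{proof}
We show that $\Ex[F(X)^4G(Y)^4]\ge(\Ex F)^4(\Ex G)^4$ for all $F,G\ge0$. Consider one coordinate first. We may assume $\Ex F=\Ex G=1$. Let $c$ be the covariance of $F$ and $G$ under $\mu$. The left side equals $\frac12\Ex[(FG)^4]+\frac12\Ex[F^4]\,\Ex[G^4]$. By Jensen's inequality, $\Ex[(FG)^4]\ge(1+c)^4\ge1+4c$ and
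\[
\Ex[F^4]\,\Ex[G^4]\ge(1+\Var F)^2(1+\Var G)^2\ge1+2\Var F+2\Var G\ge1+4|c| .
\]
So the left side is at least $1$.

For several coordinates, condition on the last coordinates of $X$ and $Y$ being $s$ and $t$. By induction the conditional expectation is at least $\bar F(s)^4\bar G(t)^4$, where the bar denotes the average over the other coordinates. Now apply the one-coordinate case to $\bar F$ and $\bar G$.
\end{proof}

The third lemma extracts a short list of labels from a convex set. Fix $p,\theta\in(0,1)$ and an integer $q\ge2$, and put
\begin{equation}\label{eq:ell}
\ell=\Big\lceil\frac2p\ln\frac4{\theta^8}\Big\rceil,\qquad L=\Big\lceil\frac{4q}{\theta^8}\Big\rceil .
\end{equation}
Note that $\ell$ does not depend on $q$. Let $\mu$ be the distribution on $\Z^q$ with independent coordinates, each equal to $0$ with probability $1-p$ and otherwise uniform on $\{\pm1,\dots,\pm L\}$. A \emph{reflected pair} $(a,a')$ is drawn as follows. Draw $a\sim\mu$. Independently for each $\sigma\in[q]$, let $a'_\sigma$ be $-a_\sigma$ with probability $1/2$, and a fresh sample of that coordinate otherwise. For $S\subseteq\R^q$ and $y\in\R^q$, define
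\[
R_S(y)=\{\sigma\in[q]:\ y+\tfrac12e_\sigma\notin S\},
\]
where $e_\sigma$ is the $\sigma$-th unit vector. We call $y$ \emph{good for $S$} if $y\in S$ and $|R_S(y)|\le\ell$.

\begin{lemma}\label{lem:mid}
Let $S\subseteq\R^q$ be convex.
\begin{itemize}
\item[(i)] If $\mu(S)\ge\theta$, then the midpoint $y=(a+a')/2$ of a reflected pair is good for $S$ with probability at least $\theta^8/2$.
\item[(ii)] If $y\in S$ and $Z\subseteq[q]$ is disjoint from $R_S(y)$, then $y+\frac1{2q}\sum_{\sigma\in Z}e_\sigma\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The distribution $\mu$ is symmetric in each coordinate, so $(a,-a')$ is distributed as $(X,Y)$ in Lemma \ref{lem:rev}. Taking $A=S$ and $B=-S$ gives $\Pr[a,a'\in S]\ge\theta^8$.

Fix $\sigma$ and all coordinates of $a$ except $a_\sigma$. By convexity, at most one integer value of $a_\sigma$ gives $a\in S$ and $a+e_\sigma\notin S$. Each nonzero value has probability at most $1/(2L)$. So with probability at least $\theta^8-q/(2L)\ge\frac34\theta^8$ we have $a,a'\in S$ and $a+e_\sigma\in S$ for every $\sigma\in\supp(a)$. Averaging these points with $a'$ shows that in this event
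\begin{equation}\label{eq:event}
y\in S\qquad\text{and}\qquad\supp(a)\cap R_S(y)=\emptyset .
\end{equation}

Now condition on $y$. The pairs $(a_\sigma,a'_\sigma)$ remain independent, and we claim that each $a_\sigma$ is nonzero with conditional probability at least $p/2$. If $y_\sigma=0$, this follows from $\Pr[a_\sigma\ne0,\ y_\sigma=0]\ge p/2$. If $y_\sigma\neq0$, then one of $a_\sigma,a'_\sigma$ is nonzero. Their joint distribution is unchanged when they are swapped, so the conditional probability is at least $1/2$. It follows that the probability that \eqref{eq:event} holds and $|R_S(y)|>\ell$ is at most $(1-p/2)^\ell\le\theta^8/4$. Subtracting this from $\frac34\theta^8$ proves (i).

(ii) The point is the average of $q$ points of $S$, namely $y+\frac12e_\sigma$ for $\sigma\in Z$ and $q-|Z|$ copies of $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Parameters.} Let $p=1/\lceil2/\epsilon\rceil$ and $\theta=\delta/4$, and let $\ell$ be as in \eqref{eq:ell}. Put
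\[
\kappa=\frac{p^\ell\theta^8}2,\qquad T=\Big\lceil\frac1{\kappa\theta}\Big\rceil,\qquad\gamma=\frac{\theta}{T^2\ell^2}.
\]
We reduce from Theorem \ref{thm:lc} with this $\gamma$, which determines $q$. Let $L$ be as in \eqref{eq:ell}, and put
\[
m_0=Tq+1,\qquad\Lambda=\lceil Tm_02^{m_0}/\theta\rceil .
\]
All these numbers are constants. We have $\ell=O(\epsilon^{-1}\ln(1/\delta))$, $\ln T=O(\ell\ln(1/\epsilon))$ and $\ln q=O(\ln T)$, with absolute implied constants. Hence $\ln m_0\le(C/\epsilon)\ln(1/\epsilon)\ln(1/\delta)$ for an absolute constant $C$. We build an instance in $\R^{m_0}$. Any larger dimension is reached by appending features that are identically zero, which affects neither case.

\medskip\noindent\textbf{Construction.} There is a feature $(i,\sigma)$ for each block $i\in[T]$ and label $\sigma\in[q]$. One extra feature serves only to make the points distinct. There is a cluster $(i,v,o)$ for each $i\in[T]$, $v\in V$ and $o\in[\Lambda]^q$. Let $N=|V|\Lambda^q$, fix a bijection $\mathrm{id}:V\times[\Lambda]^q\to[N]$, and define the anchor $A(v,o)\in\Z^q$ by
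\[
A(v,o)_\sigma=(L+1)\big((N+1)\,o_\sigma+\mathrm{id}(v,o)\big).
\]
Each coordinate of an anchor is a multiple of $L+1$ and by itself determines $(v,o)$.

Consider the following experiment, whose five steps are independent.
\begin{enumerate}
\item Choose $u\in U$ uniformly, and then independent uniform neighbors $v_1,\dots,v_T$ of $u$.
\item Choose $E\subseteq[q]$ by including each label independently with probability $p$.
\item Choose offsets $o_0\in[\Lambda]$ and $o_1,\dots,o_T\in[\Lambda]^q$ uniformly and independently.
\item Choose independent reflected pairs $(a_i,a_i')$ for $i\in[T]$, with midpoints $y_i$.
\item Choose a block $b\in[T]$ uniformly.
\end{enumerate}
Let $Z_i=\{\sigma:\pi_{v_iu}(\sigma)\notin E\}$, and set
\[
g_b=a_b,\qquad g_i=y_i+\frac1{2q}\sum_{\sigma\in Z_i}e_\sigma\quad(i\ne b).
\]
The graph is biregular, $T$ is constant, and steps 2--5 have constantly many outcomes with fixed rational probabilities. So the experiment can be run on a uniformly random seed $j\in[n]$, with $n$ polynomial in the size of the graph. For each seed we create one data point $x$. Its $i$-th block is $A(v_i,o_i)+g_i$, its extra feature is $no_0+j$, and it belongs to cluster $(b,v_b,o_b)$.

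The accuracy of a description is now the probability that it explains $x$. The points are distinct, because the extra feature determines $j$. The clusters have equal size, because $(b,v_b,o_b)$ is uniform. Multiplying all coordinates by $2q$ makes them polynomially bounded integers, and we ignore this scaling below.

Every coordinate of $g_i$ has absolute value less than $L+1$. This has two consequences. First,
\begin{equation}\label{eq:anchor}
x_{(i,\sigma)}=A(v,o)_\sigma\iff(v_i,o_i)=(v,o)\ \text{ and }\ g_{i,\sigma}=0 .
\end{equation}
Second, with $M=(L+1)(N+1)$, the feature $x_{(i,\sigma)}$ lies in $[Mo_{i,\sigma},\,M(o_{i,\sigma}+1)]$. Similarly, the extra feature lies in $[no_0,\,n(o_0+1)]$. We call these the \emph{offset intervals} of the features.

\medskip\noindent\textbf{The Yes case.} Let $\lambda$ satisfy every edge. Describe cluster $(i,v,o)$ by the equation $x_{(i,\lambda(v))}=A(v,o)_{\lambda(v)}$. By \eqref{eq:anchor}, the point $x$ lies in the set of its own cluster when coordinate $\lambda(v_b)$ of $a_b$ is zero, which has probability $1-p$.

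Also by \eqref{eq:anchor}, the only other sets that can contain $x$ are those of the clusters $(i,v_i,o_i)$ with $i\ne b$. Suppose that $\lambda(u)\notin E$, which has probability $1-p$. Then $\lambda(v_i)\in Z_i$ for every $i$. So for $i\neq b$, coordinate $\lambda(v_i)$ of $g_i$ belongs to $\frac12\Z+\frac1{2q}$ and is nonzero. None of these sets then contains $x$. The accuracy is at least $1-2p\ge1-\epsilon$.

\medskip\noindent\textbf{The No case.} Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges, and let the sets $P_{(i,v,o)}$ be convex.

\emph{Step 1: restricting each set to its own block.} For offsets $\mathbf o=(o_0,\dots,o_T)$, a block $i$ and a vertex $v\in V$, define $S^{\mathbf o}_{i,v}\subseteq\R^q$ as follows. A vector $g$ belongs to it if $P_{(i,v,o_i)}$ contains the point whose $i$-th block is $A(v,o_i)+g$ and whose other features are the left endpoints of their offset intervals. This set is convex. We claim that, with probability at least $1-\theta$,
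\begin{equation}\label{eq:faithful}
x\in P_{(i,v_i,o_i)}\iff g_i\in S^{\mathbf o}_{i,v_i}\qquad\text{for all }i\in[T].
\end{equation}

Fix $i$ and condition on $v_i$, $o_i$ and $g_i$. This fixes the $i$-th block of $x$. Let $F\subseteq\R^{m_0-q}$ be the section of $P_{(i,v_i,o_i)}$ at that value of the block. The remaining offsets are still uniform, so their intervals form a uniformly random cell of a grid as in Lemma \ref{lem:cells}. Each side of \eqref{eq:faithful} states that a certain point of this cell lies in $F$. The two sides therefore differ with probability at most $m_02^{m_0}/\Lambda\le\theta/T$. A union bound over $i$ proves the claim.

From now on fix $\mathbf o$, which is independent of the other steps of the experiment, and write $S_i=S^{\mathbf o}_{i,v_i}$. If \eqref{eq:faithful} holds and $x$ is explained, then
\begin{equation}\label{eq:win}
g_b\in S_b\qquad\text{and}\qquad g_i\notin S_i\ \text{ for all }i\ne b .
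\end{equation}
It suffices to show that \eqref{eq:win} has probability at most $3\theta$, since the accuracy is then at most $4\theta=\delta$.

\emph{Step 2: the lists are disjoint.} Call block $i$ \emph{active} if $y_i$ is good for $S_i$. For an active block let $Q_i=\pi_{v_iu}(R_{S_i}(y_i))$, a set of at most $\ell$ labels. Two blocks \emph{collide} if both are active and their sets $Q_i$ intersect.

Fix $i\neq i'$ and define a random labeling, with independent choices at all vertices. Each $v\in V$ draws a midpoint $y$ and takes a uniform label from $R_S(y)$, where $S=S^{\mathbf o}_{i,v}$. Each $u\in U$ draws a uniform neighbor $v'$ and a midpoint $y'$. It picks a uniform $\sigma'\in R_{S'}(y')$, where $S'=S^{\mathbf o}_{i',v'}$, and takes the label $\pi_{v'u}(\sigma')$. A vertex whose list is empty takes an arbitrary label.

For a uniformly random edge $vu$, the tuple $(u,v,y,v',y')$ has the same distribution as $(u,v_i,y_i,v_{i'},y_{i'})$. If this tuple is a collision, the edge is satisfied with probability at least $1/\ell^2$. The expected fraction of satisfied edges is at most $\gamma$, so $i$ and $i'$ collide with probability at most $\gamma\ell^2$. Hence the probability that any two blocks collide is at most $T^2\ell^2\gamma=\theta$.

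\emph{Step 3: some probe fails.} Call block $i$ \emph{heavy} if $\mu(S_i)\ge\theta$. This depends only on $v_i$. Since $g_b=a_b$ is drawn from $\mu$, the probability that $b$ is not heavy and $g_b\in S_b$ is at most $\theta$. It remains to bound by $\theta$ the probability of the event $\mathcal B$ that $b$ is heavy, no two blocks collide, and $g_i\notin S_i$ for all $i\ne b$.

Suppose that $i\ne b$ is active and $Q_i\subseteq E$. Then $Z_i$ is disjoint from $R_{S_i}(y_i)$, and Lemma \ref{lem:mid}(ii) gives $g_i\in S_i$. Condition on everything except $E$. If there is no collision, the events $Q_i\subseteq E$ for active blocks are independent, and each has probability at least $p^\ell$. Therefore
\[
\Pr[\mathcal B]\le\Ex\Big[\mathbf 1(b\text{ is heavy})\prod_{i\ne b}\big(1-p^\ell\,\mathbf 1(i\text{ is active})\big)\Big].
\]
To bound this expectation, condition on $u,v_1,\dots,v_T$, and let $H$ be the number of heavy blocks. The block $b$ is heavy with probability $H/T$. The midpoints are independent of each other and of $b$, and by Lemma \ref{lem:mid}(i) each heavy block is active with probability at least $\theta^8/2$. So the conditional expectation is at most
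\[
\frac HT(1-\kappa)^{H-1}\le\frac1{\kappa T}\le\theta .
\]
The first inequality holds because $H\kappa(1-\kappa)^{H-1}$ is the probability of exactly one success in $H$ independent trials with success probability $\kappa$. Thus \eqref{eq:win} has probability at most $3\theta$, as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ratio}}

\begin{proof}
Take an instance from Theorem \ref{thm:main} with $\delta=\epsilon/2$. Suppose it has $n_0$ points and a constant number $m_0$ of features. We may assume that $n_0$ is large. Replace every point by $J=n_0^{\lceil2/\eta\rceil}$ copies, so that $n=Jn_0$. Give each of the $n$ points a private feature, equal to $1$ at that point and $0$ elsewhere. Now $m=m_0+n\le2n$. We get an error-free axis-parallel description by requiring, for each cluster, that the private features of all points outside it be at most $0$.

In the Yes case there is a description with at most $\epsilon n$ errors, complexity at most $4n_0$ and sparsity at most $m_0$.

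In the No case, consider a polyhedral description that explains at least $\epsilon n$ points and uses $f$ private features. Setting all private features to zero gives a convex description of the original instance. A copy whose private feature is unused is explained exactly when its original is. Hence $\epsilon n\le\epsilon n/2+f$, so both the sparsity and the complexity are at least $\epsilon n/2$.

Since $n^\eta\ge n_0^2$, we have $4n_0\cdot n^{1-\eta}<\epsilon n/2$ for large $n_0$. With $c=\epsilon/(5m_0)$ we also have $cm\cdot m_0<\epsilon n/2$. Either approximation would therefore distinguish the two cases.
\end{proof}

\subsection{Proof of Corollary \ref{cor:union}}

\begin{proof}
Apply Theorem \ref{thm:main} with $\delta^2/(4s)$ in place of $\delta$. Suppose that a description with at most $sK$ convex pieces explains more than $\delta n$ points. At most $\delta K/2$ clusters have more than $2s/\delta$ pieces. As the clusters have equal size, these contain at most $\delta n/2$ points. Replace their sets by the empty set. For each other cluster, keep only a piece that contains the most explained points. The result is a convex description that explains more than $(\delta n/2)\cdot\delta/(2s)$ points, which is impossible in the No case.
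\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{proof}
We first check that the linear program has value at most $\epsilon n$. In the promised description, shrink each interval to the smallest one that contains the explained points of its cluster, or to the empty set if there are none. Every explained point stays explained, and now $P_k\in\mathcal S_k$. If two intervals on the same feature intersected, one would contain an endpoint of the other. Its slab would then contain an explained point of another cluster, which is impossible. So each data point lies in at most $m$ of the sets $P_k$. The indicator vectors of these sets and of the errors therefore form a feasible solution.

Let $(z,\xi)$ be optimal. Independently for each $k$, let $P_k$ be the intersection of $s$ independent samples from the distribution $(z_{kh})_h$. This takes at most $2s$ axis-parallel half-spaces, counting two for the empty set. By \eqref{c:other} and \eqref{c:load}, we have $\sum_{k\ne k_x}p_k(x)^s\le m\xi_x^s$. Together with \eqref{c:own}, this gives
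\begin{equation}\label{eq:round}
\Pr[x\text{ is explained}]=p_{k_x}(x)^s\prod_{k\ne k_x}\big(1-p_k(x)^s\big)\ \ge\ (1-\xi_x)^s\big(1-\min\{1,m\xi_x^s\}\big).
\end{equation}
After some of the samples have been fixed, the conditional probability is a product of the same kind and can be computed exactly. We can therefore fix the $sK$ samples one at a time without lowering the expected number of explained points. It remains to bound that expectation.

(a) For $t\ge0$ we have $\min\{1,t^s\}\le t$. Taking $t=m^{1/s}\xi_x$ in \eqref{eq:round} shows that $x$ is an error with probability at most $(s+m^{1/s})\xi_x$. Summing over $x$ gives the bound.

(b) At least $n/2$ points have $\xi_x\le2\epsilon$. Choose $s=\lceil\ln(2m)/\ln(1/(2\epsilon))\rceil$, so that $m(2\epsilon)^s\le1/2$. By \eqref{eq:round}, the expected accuracy is at least $\frac14(1-2\epsilon)^s$. Since $\epsilon\le1/4$, we have $s\le2+2\ln m/\ln(1/\epsilon)$, as well as $1-2\epsilon\ge1/2$ and $1-2\epsilon\ge e^{-4\epsilon}$. Hence the expected accuracy is at least $\frac1{16}m^{-8\epsilon/\ln(1/\epsilon)}$.
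\end{proof}

\end{document}
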